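\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
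\newcommand{\Norm}[1]{\Bigl\lVert #1 \Bigr\rVert}
\newcommand{\scal}[2]{\langle #1 , #2 \rangle}

\title{Oscillation Compensation for Stochastic Proximal Subgradient Descent
Follows from the Projection Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schechtman showed that, for path differentiable objectives satisfying a
Sard-type condition, the stochastic proximal subgradient descent needs a
diverging time to travel between two accumulation points, and that its drift
averages out near each of them. We give a short, self-contained proof under the
same assumptions. It combines the nonexpansiveness of the projection on a convex
set with a level-crossing argument at integer times. It uses no theory of
differential inclusions, chain transitive sets or closed measures. It also needs
no bound on the normal vectors produced by the constraint, which may be
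unbounded when the noise is.
\end{abstract}

\section{Introduction}

Consider a nonempty closed convex set $\cX \subset \bbR^d$ and locally Lipschitz
functions $f, g : \bbR^d \to \bbR$. The stochastic proximal subgradient descent
(SPGD) seeks to minimize $F := f+g$ over $\cX$ through the recursion
\begin{equation}\label{eq:spgd}
  x_{n+1} \in \prox^{\gamma_n}_{g,\cX}(x_n - \gamma_n v_n + \gamma_n \eta_{n+1})\, ,
  \qquad v_n \in \partial f(x_n)\, .
\end{equation}
Here $\partial$ is the Clarke subdifferential, $\gamma_n$ is a vanishing
stepsize and $\eta_{n+1}$ is a centered noise.

Under suitable assumptions, all accumulation points of $(x_n)$ are critical
\cite{DDKL,MMM}. There can nevertheless be a continuum of them, even in the
absence of noise \cite{RZ}. For the deterministic subgradient method, Bolte,
Pauwels and R\'ios-Zertuche \cite[Th.~7]{BPR} proved that the motion along this
continuum is slow: the travel time between two accumulation points diverges, and
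the time average of the subgradients over the visits to a neighborhood of an
accumulation point tends to zero. They called the second property
\emph{oscillation compensation}. Schechtman \cite{Sch} extended both properties
to the SPGD. Bianchi and R\'ios-Zertuche \cite{BR} obtained a related result for
general stochastic approximations, in regions where the iterates spend a
positive fraction of their time.

Each of these proofs rests on a general theory. The papers \cite{BPR,BR} use
closed measures and the superposition principle. In \cite{Sch}, the functions and
the normal cone are first truncated, and three results of Bena\"im, Hofbauer and
Sorin are then invoked \cite[Th.~4.2, Th.~3.6, Prop.~3.27]{BHS}: perturbed
solutions of a differential inclusion track true solutions, their limit sets are
internally chain transitive, and a Lyapunov function with the Sard property is
constant on such sets.

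The purpose of this note is to prove the three theorems of \cite{Sch} from
textbook facts alone. Two observations make this possible.
\begin{enumerate}[i)]
  \item A step of the SPGD is a projected step whose direction is bounded, up to
  the noise. It therefore obeys the usual estimate on $\norm{x_{n+1}-p}^2$,
  $p \in \cX$, in which no normal vector appears. Suitable choices of $p$ give
  the existence of limit curves, the decrease of $F$ along them, and the
  criticality of the constant ones.
  \item Sample $F$ at integer values of the algorithmic time. A level that the
  samples cross upwards infinitely often produces a limit curve on which $F$
  fails to decrease, so this level is a critical value. The Sard condition then
  forces the samples to converge.
\end{enumerate}
Together they yield a single estimate, Eq.~\eqref{eq:slow}, and oscillation
compensation follows by summing it. The criticality of the accumulation points,
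an input in \cite{Sch}, comes out as a by-product.

Several ideas are borrowed. Deducing oscillation compensation from the constancy
of limit curves is the strategy of \cite{Sch}, and
Sections~\ref{sec:pf_travel}--\ref{sec:pf_main} are condensed forms of the
corresponding arguments there. The noise estimate is the computation of
\cite[Prop.~4.2]{Ben}. Describing an evolution by its distances to test points
goes back to the integral solutions of B\'enilan \cite{Benilan}. Level crossings
are a classical tool, see \cite[Th.~5.2.1]{KY}, \cite{DR,MMM} and
\cite[Prop.~3.5]{DDKL}. Sampling at integer times is what removes the analysis
of excursions and exit times carried out in the last reference.

\medskip
\noindent\textbf{Paper organisation.} Section~\ref{sec:prelim} lists the standard
facts that we use. The assumptions and the theorems are stated in
Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

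\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\cl S$ for the closure of $S$, $B(x,r)$ for a closed ball and
$\acc\{x_n\}$ for the set of accumulation points of $(x_n)$. An \emph{interval}
of indices is a set of consecutive integers. Given the stepsizes, the time at
step $n$ and the \emph{duration} of a set $J \subset \bbN$ are
\[
  \tau_n = \sum_{i<n} \gamma_i\, , \qquad \gamma(J) = \sum_{i \in J} \gamma_i \, .
\]

\subsection{Convex sets and martingales}

The normal cone at $x \in \cX$ is
$\cN_\cX(x) = \{ v : \scal{v}{p-x} \le 0 \text{ for all } p \in \cX \}$. The
projection $\Pi_\cX$ on $\cX$ is $1$-Lipschitz, and $\Pi_\cX(x+v) = x$ whenever
$v \in \cN_\cX(x)$. If $D \subset \bbR^d$ is nonempty, compact and convex and
$x \in \cX$, then
\begin{equation}\label{eq:opt}
  \max_{w \in D} \scal{w}{p-x} \ge 0 \ \text{ for all } p \in \cX
  \quad \Longrightarrow \quad 0 \in D + \cN_\cX(x) \, .
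\end{equation}
This is the optimality condition \cite[Th.~27.4]{Roc} for the finite convex
function $p \mapsto \max_{w \in D}\scal{w}{p-x}$, which is minimized over $\cX$
at $x$ and has subdifferential $D$ there.

Our only probabilistic tool is the Burkholder--Davis--Gundy inequality (see
\cite[Ch.~2]{HH}). For $q \ge 2$ and martingale differences
$\zeta_1, \dots, \zeta_l$ in a Euclidean space,
\begin{equation}\label{eq:bdg}
  \bbE \Bigl[ \max_{j \le l} \norm{\zeta_1 + \dots + \zeta_j}^q \Bigr]
  \le C\, \bbE \Bigl[ \bigl( \norm{\zeta_1}^2 + \dots + \norm{\zeta_l}^2 \bigr)^{q/2} \Bigr] \, ,
\end{equation}
where $C$ depends only on $q$ and on the dimension.

\subsection{Path differentiable functions}

For a locally Lipschitz $f$, the Clarke subdifferential $\partial f(x)$ is the
convex hull of all limits of gradients $\nabla f(y_k)$ with $y_k \to x$. The map
$\partial f$ is locally bounded, its graph is closed, and its values are
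nonempty, compact and convex \cite[Ch.~2]{Cla}. The function $f$ is \emph{path
differentiable} \cite{BP} if, along each absolutely continuous curve $\sz$ and at
almost every time $s$,
\begin{equation}\label{eq:chain}
  (f \circ \sz)'(s) = \scal{v}{\dot\sz(s)} \qquad \text{for all } v \in \partial f(\sz(s)) \, .
\end{equation}
Convex functions and semialgebraic locally Lipschitz functions are examples.

\section{Main results}\label{sec:main}

The operator in Eq.~\eqref{eq:spgd} is
$\prox^\gamma_{g,\cX}(x) = \argmin_{y \in \cX} \{ g(y) + \frac{1}{2\gamma}\norm{y-x}^2 \}$.
Fermat's rule and the sum rule \cite[Ch.~10]{RW} provide
$v_n^g \in \partial g(x_{n+1})$ and $v_n^\cX \in \cN_\cX(x_{n+1})$ such that
\begin{equation}\label{eq:iter}
  x_{n+1} = x_n - \gamma_n u_n + \gamma_n \eta_{n+1}\, ,
  \qquad u_n := v_n + v_n^g + v_n^\cX \, .
\end{equation}
We call $u_n$ the \emph{drift}. Only Eq.~\eqref{eq:iter} is used below; in
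particular, a zero stepsize leaves the iterate unchanged. After dropping the
first iterates, we may assume that all $x_n$ lie in $\cX$. The critical set is
\[
  \cZ = \{ x \in \cX : 0 \in \partial f(x) + \partial g(x) + \cN_\cX(x) \} \, .
\]
We work under the four assumptions of \cite{Sch}.

\begin{assumption}\label{hyp:model}
The set $\cX$ is closed and convex, and $f,g$ are locally Lipschitz. The
stepsizes are nonnegative numbers with $\sum_n \gamma_n = +\infty$. The sequences
$(x_n)$ and $(\eta_n)$ are adapted to a filtration $(\cF_n)$, and
$\bbE[\eta_{n+1} \mid \cF_n] = 0$.
\end{assumption}

\begin{assumption}\label{hyp:noise}
The sequence $(x_n)$ is almost surely bounded. For some $q \ge 2$, we have
$\sum_n \gamma_n^{1+q/2} < +\infty$ and, for each compact $K \subset \bbR^d$,
\[
  \sup_n \bbE\bigl[\norm{\eta_{n+1}}^q \one_{x_n \in K} \mid \cF_n\bigr] < +\infty
  \quad \text{almost surely.}
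\]
\end{assumption}

\begin{assumption}\label{hyp:path}
Both $f$ and $g$ are path differentiable.
\end{assumption}

\begin{assumption}\label{hyp:sard}
The set $F(\cZ)$ contains no nonempty open interval.
\end{assumption}

All the statements below hold on one event of probability one, which does not
depend on the subsequences, open sets and intervals that they involve.

Let $\sX$ be the step function equal to $x_n$ on $[\tau_n, \tau_{n+1})$, so that
$\sX(\tau_n) = x_n$ for every $n$. A \emph{limit curve} is a limit
$\sz : \bbR_+ \to \cX$, uniform on compact sets, of shifts $\sX(t_k + \cdot)$ with
$t_k \to +\infty$.

\begin{proposition}\label{pr:curves}
Suppose Assumptions~\ref{hyp:model}--\ref{hyp:path}. Every sequence
$t_k \to +\infty$ has a subsequence along which $\sX(t_k+\cdot)$ converges to a
limit curve, and limit curves are Lipschitz. If a limit curve satisfies
$F(\sz(T)) \ge F(\sz(0))$ for some $T>0$, then it is constant on $[0,T]$ and
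$\sz(0) \in \cZ$.
\end{proposition}

\begin{proposition}\label{pr:slow}
Suppose Assumptions~\ref{hyp:model}--\ref{hyp:sard}. There is a random sequence
$\varepsilon_n \to 0$ such that
\begin{equation}\label{eq:slow}
  \norm{x_m - x_n} + \Norm{\sum_{i=n}^{m-1} \gamma_i u_i}
  \le \varepsilon_n (1 + \tau_m - \tau_n) \qquad \text{for all } n \le m \, .
\end{equation}
Moreover, $\acc\{x_n\} \subset \cZ$ and $F$ takes a single value on $\acc\{x_n\}$.
\end{proposition}

The three theorems that follow are \cite[Th.~6, 7 and 8]{Sch}.

\begin{theorem}[Travel times]\label{th:travel}
Suppose Assumptions~\ref{hyp:model}--\ref{hyp:path}. Let $n_k \le m_k$ tend to
infinity, with $x_{n_k} \to x$, $x_{m_k} \to y$ and $x \ne y$. If
$F(x) \le F(y)$, or if Assumption~\ref{hyp:sard} holds, then
$\tau_{m_k} - \tau_{n_k} \to +\infty$.
\end{theorem}

Now fix open sets $U, V$ with $\cl U \subset V$, for instance two neighborhoods
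of an accumulation point. An interval $I \subset \bbN$ is called a \emph{maximal
interval} if the points $x_i$, $i \in I$, all lie in $V$, one of them lies in $U$,
and, when $I = [a,b]$ is bounded, at least one of $x_{a-1}$, $x_{b+1}$ lies outside
$V$. This covers the intervals of \cite{Sch}, and in particular those that are
maximal for inclusion, as in \cite{BPR}.

\begin{theorem}[Long intervals]\label{th:long}
Suppose Assumptions~\ref{hyp:model}--\ref{hyp:sard}. For each $T>0$, only
finitely many maximal intervals have duration at most $T$. In particular,
$\tau_{b_j} - \tau_{a_j} \to +\infty$ for any sequence of distinct bounded maximal
intervals $[a_j,b_j]$.
\end{theorem}

\begin{theorem}[Oscillation compensation]\label{th:main}
Suppose Assumptions~\ref{hyp:model}--\ref{hyp:sard}. Let $A \subset \bbN$ be an
infinite set that is a union of maximal intervals. Then $\gamma(A) = +\infty$ and
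\begin{equation}\label{eq:main}
  \frac{\sum_{i \le n} \gamma_i (v_i + v_i^g + v_i^\cX) \one_A(i)}
       {\sum_{i \le n} \gamma_i \one_A(i)}
  \xrightarrow[n \to +\infty]{} 0 \, .
\end{equation}
\end{theorem}

The union of a sequence of distinct maximal intervals, as considered in
\cite{Sch}, is always infinite. The indicator of the index set $A$ is written
$\one_A(x_i)$ there.

We close the section with a comment on the normal vectors. The truncation in
\cite[Lemma~2]{Sch} relies on the almost sure boundedness of $(v_n^\cX)$, which
the assumptions do not guarantee. For example, if $\cX = \{0\}$, $f=g=0$ and the
$\eta_n$ are independent standard Gaussians, then $v_n^\cX = \eta_{n+1}$. Our proof
never estimates an individual $v_n^\cX$, so it shows that the theorems are not
affected. Borowski and Miasojedow \cite{BM} discuss a similar difficulty in
\cite{KY} and resolve it when $\cX$ is a box. Their condition on the noise is
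pathwise, whereas we use its martingale structure.

\section{Proofs}\label{sec:proofs}

Call a sequence $(\alpha_i)$ of vectors or scalars \emph{negligible} if, for some
$\varepsilon_n \to 0$,
\[
  \Norm{\sum_{i=n}^{m-1} \alpha_i} \le \varepsilon_n (1 + \tau_m - \tau_n)
  \qquad \text{for all } n \le m \, .
\]
Linear combinations of negligible sequences are negligible, and $(\gamma_i^2)$ is
negligible because $\gamma_i \to 0$. The interval $[n,m-1]$ meets at most
$2 + \tau_m - \tau_n$ of the finite windows $W_k = \{ i : k \le \tau_i < k+1 \}$,
$k \in \bbN$. Hence $(\alpha_i)$ is negligible as soon as
\begin{equation}\label{eq:window}
  \max_{J \subset W_k,\ J \text{ interval}} \Norm{\sum_{i \in J} \alpha_i}
  \xrightarrow[k \to +\infty]{} 0 \, .
\end{equation}

\subsection{Proof of Prop.~\ref{pr:curves}}

\begin{lemma}\label{lm:noise}
Under Assumptions~\ref{hyp:model} and~\ref{hyp:noise}, the sequences
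$(\gamma_i \eta_{i+1})$, $(\gamma_i \scal{\eta_{i+1}}{x_i})$ and
$(\gamma_i^2 \norm{\eta_{i+1}}^2)$ are almost surely negligible.
\end{lemma}

\begin{proof}
Almost surely, there is an integer $R$ for which all the events
\[
  E_i = \bigl\{ \norm{x_i} \le R,\ \bbE[\norm{\eta_{i+1}}^q \mid \cF_i] \le R \bigr\} \in \cF_i
\]
occur. So we may fix $R$ and study
$\xi_{i+1} = \one_{E_i} (\eta_{i+1}, \scal{\eta_{i+1}}{x_i}) \in \bbR^{d+1}$, a
martingale difference sequence bounded in $L^q$. Let $M_k$ be the maximum in
\eqref{eq:window} for $\alpha_i = \gamma_i \xi_{i+1}$, and let
$Q_k = \sum_{i \in W_k} \gamma_i^2 \norm{\xi_{i+1}}^2$. By \eqref{eq:bdg} and
Jensen's inequality with weights $\gamma_i$,
\[
  \bbE[M_k^q] \le C\, \bbE[Q_k^{q/2}]
  \le C\, \gamma(W_k)^{q/2-1} \sum_{i \in W_k} \gamma_i^{1+q/2}\, \bbE[\norm{\xi_{i+1}}^q] \, .
\]
As $\gamma(W_k) \le 1 + \sup_i \gamma_i$, the right-hand side is summable in $k$.
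Thus $M_k \to 0$ and $Q_k \to 0$ almost surely, which gives \eqref{eq:window} for
the three sequences.
\end{proof}

From now on the argument is deterministic: we fix an outcome for which $(x_n)$ is
bounded and Lemma~\ref{lm:noise} applies. The vectors $w_i := v_i + v_i^g$ are then
bounded in norm by some $L>0$. By Eq.~\eqref{eq:iter},
$x_{i+1} = \Pi_\cX(x_i - \gamma_i w_i + \gamma_i \eta_{i+1})$, so that for every
$p \in \cX$,
\[
  \norm{x_{i+1}-p}^2 \le \norm{x_i-p}^2 + 2\gamma_i \scal{w_i}{p-x_i}
  + 2\gamma_i \scal{\eta_{i+1}}{x_i-p} + 2\gamma_i^2 \bigl(L^2 + \norm{\eta_{i+1}}^2\bigr) \, .
\]
Summing and using Lemma~\ref{lm:noise}, we get for $n \le m$
\begin{equation}\label{eq:fejer}
  \norm{x_m-p}^2 - \norm{x_n-p}^2 \le 2 \sum_{i=n}^{m-1} \gamma_i \scal{w_i}{p-x_i} + o(1) \, .
\end{equation}
Here and below, $o(1)$ tends to zero as $n \to +\infty$, uniformly when $\norm{p}$
and $\tau_m - \tau_n$ stay bounded.

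\medskip
\noindent\emph{Existence of limit curves.} Let
$\rho = \max_{n \le j \le m} \norm{x_j - x_n}$. Apply \eqref{eq:fejer} with
$p = x_n$, between $n$ and a maximizing index. This gives
$\rho^2 \le 2L(\tau_m-\tau_n)\rho + o(1)$, and therefore
\begin{equation}\label{eq:lip}
  \max_{n \le j \le m} \norm{x_j - x_n} \le 2L(\tau_m - \tau_n) + o(1) \, .
\end{equation}
Since $\gamma_n \to 0$, the shifts $\sX(t_k + \cdot)$ are thus $2L$-Lipschitz on
each compact interval, up to an additive error that vanishes as $k \to +\infty$.
They are uniformly bounded, so a subsequence converges at all rational times. As
in the Arzel\`a--Ascoli theorem, this subsequence converges uniformly on compact
sets, and the limit is $2L$-Lipschitz.

\medskip
\noindent\emph{Passage to the limit.} Let $\sz = \lim_k \sX(t_k+\cdot)$ be a limit
curve, differentiable at $s>0$. Put $x = \sz(s)$ and
$\sigma_x(e) = \max\{ \scal{w}{e} : w \in \partial f(x) + \partial g(x) \}$. We claim
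that
\begin{equation}\label{eq:vi}
  \scal{\dot\sz(s)}{x-p} \le \sigma_x(p-x) \qquad \text{for all } p \in \cX \, .
\end{equation}
Fix $p$. Since $\partial f$ and $\partial g$ are locally bounded with closed
graphs, the quantity
\[
  S(r) = \sup \{ \scal{w}{p-y} : y, y' \in B(x,r),\ w \in \partial f(y) + \partial g(y') \}
\]
tends to $\sigma_x(p-x)$ as $r \downarrow 0$. Given $h>0$, define $n$ and $m$ by
$t_k+s \in [\tau_n,\tau_{n+1})$ and $t_k+s+h \in [\tau_m,\tau_{m+1})$. As
$k \to +\infty$, we have $x_n \to x$, $x_m \to \sz(s+h)$ and $\tau_m - \tau_n \to h$.
By \eqref{eq:lip}, the points $x_n, \dots, x_m$ eventually lie in $B(x,3Lh)$, and
each scalar product in \eqref{eq:fejer} is then at most $S(3Lh)$. Hence
\[
  \norm{\sz(s+h)-p}^2 - \norm{\sz(s)-p}^2 \le 2h\, S(3Lh) \, .
\]
Dividing by $2h$ and letting $h \downarrow 0$ proves \eqref{eq:vi}.

\medskip
\noindent\emph{Descent and criticality.} Take $p = \sz(s-h)$ in \eqref{eq:vi},
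divide by $h$ and let $h \downarrow 0$. As $\sigma_x$ is continuous and positively
homogeneous, we obtain $\norm{\dot\sz(s)}^2 \le \sigma_x(-\dot\sz(s))$. By the chain
rule \eqref{eq:chain} for $f$ and for $g$, the right-hand side equals
$-(F\circ\sz)'(s)$ for almost every $s$. Since $F \circ \sz$ is Lipschitz,
\[
  \int_0^T \norm{\dot\sz(s)}^2 \, \mathrm{d}s \le F(\sz(0)) - F(\sz(T)) \, .
\]
If $F(\sz(T)) \ge F(\sz(0))$, the curve is therefore equal to a constant $x$ on
$[0,T]$. At $s = T/2$, inequality \eqref{eq:vi} reads $\sigma_x(p-x) \ge 0$ for all
$p \in \cX$, and $x \in \cZ$ by \eqref{eq:opt}. \qed

\begin{remark}
By \eqref{eq:opt} with $D = \dot\sz(s) + \partial f(x) + \partial g(x)$, inequality
\eqref{eq:vi} also shows that limit curves solve
$\dot\sz \in -\partial f(\sz) - \partial g(\sz) - \cN_\cX(\sz)$, under
Assumptions~\ref{hyp:model} and~\ref{hyp:noise} alone. This recovers
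\cite[Prop.~4]{Sch}, which we do not need.
\end{remark}

\subsection{Proof of Prop.~\ref{pr:slow}}

Consider the bounded sequence $c_k = F(\sX(k))$, $k \in \bbN$. If
$\liminf c_k < c < \limsup c_k$, then $c_k \le c < c_{k+1}$ for infinitely many $k$.
A limit curve taken along these $k$ satisfies $F(\sz(0)) \le c \le F(\sz(1))$. By
Prop.~\ref{pr:curves}, $\sz(1) = \sz(0) \in \cZ$, so $c \in F(\cZ)$. The open interval
$(\liminf c_k, \limsup c_k)$ is thus contained in $F(\cZ)$. By
Assumption~\ref{hyp:sard} it is empty, that is, $(c_k)$ converges.

Every limit curve taken along integer times now satisfies
$F(\sz(2)) = F(\sz(0))$, so it is constant on $[0,2]$ with $\sz(0) \in \cZ$. Each
sequence of integers tending to infinity has a subsequence producing such a
curve. Consequently, the accumulation points of $(\sX(k))$ lie in $\cZ$, and
\begin{equation}\label{eq:still}
  \sup_{0 \le t \le 2} \norm{\sX(k+t) - \sX(k)} \xrightarrow[k \to +\infty]{} 0 \, .
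\end{equation}
In particular $x_n - \sX(\lfloor \tau_n \rfloor) \to 0$. Hence
$\acc\{x_n\} \subset \cZ$, and $F = \lim c_k$ on $\acc\{x_n\}$.

For large $k$, a sum of increments $x_{i+1}-x_i$ over a subinterval of $W_k$
telescopes to a difference of two values of $\sX$ on $[k,k+2]$. By
\eqref{eq:still} and \eqref{eq:window}, the sequence $(x_{i+1}-x_i)$ is negligible.
So is $\gamma_i u_i = \gamma_i \eta_{i+1} - (x_{i+1}-x_i)$, by Lemma~\ref{lm:noise}.
This is Eq.~\eqref{eq:slow}. \qed

\subsection{Proof of Th.~\ref{th:travel}}\label{sec:pf_travel}

Under Assumption~\ref{hyp:sard}, Prop.~\ref{pr:slow} gives $F(x) = F(y)$, so
$F(x) \le F(y)$ in both cases. If the conclusion fails, then along a subsequence
$\tau_{m_k} - \tau_{n_k} \to T < +\infty$ and $\sX(\tau_{n_k}+\cdot)$ converges to a
limit curve with $\sz(0) = x$ and $\sz(T) = y$. As $x \ne y$, we have $T>0$ and a
contradiction with Prop.~\ref{pr:curves}. \qed

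\subsection{Proof of Th.~\ref{th:long}}

Suppose that infinitely many distinct maximal intervals have duration at most
$T$. They are bounded, say $[a_j,b_j]$, and $b_j \to +\infty$. Since
$\tau_{a_j} \ge \tau_{b_j} - T$, also $a_j \to +\infty$. By Eq.~\eqref{eq:slow}, the
diameter of $\{x_{a_j-1}, \dots, x_{b_j+1}\}$ tends to zero. But this set meets both
$U$ and $\bbR^d \setminus V$. As $(x_n)$ is bounded, the closed sets $\cl U$ and
$\bbR^d \setminus V$ then have a common point, a contradiction. \qed

\subsection{Proof of Th.~\ref{th:main}}\label{sec:pf_main}

If $\gamma(A)$ were finite, Th.~\ref{th:long} would make $A$ a finite union of
bounded intervals. Thus the denominator $\Gamma_n := \gamma(A \cap [0,n])$ of
\eqref{eq:main} tends to infinity.

Fix $\varepsilon>0$. Choose $N$ so that $\varepsilon_n \le \varepsilon$ for $n \ge N$
and, using Th.~\ref{th:long}, so that all maximal intervals of duration less than
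$1$ end before $N$. Split $A \cap [N,n]$ into its successive runs
$J_1, \dots, J_\ell$ of consecutive integers. Apart from the first and the last,
each run contains a whole maximal interval, and so has duration at least $1$.
Hence $\ell \le 2 + \Gamma_n$, and Eq.~\eqref{eq:slow}, applied to each run, gives
\[
  \Norm{\sum_{i \in A \cap [N,n]} \gamma_i u_i}
  \le \varepsilon \sum_{j=1}^{\ell} \bigl(1 + \gamma(J_j)\bigr)
  \le 2\varepsilon (1 + \Gamma_n) \, .
\]
The indices below $N$ contribute a fixed vector to the numerator of
\eqref{eq:main}. The norm of the ratio therefore has upper limit at most
$2\varepsilon$, for every $\varepsilon > 0$. \qed

\end{document}
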